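# A SHARP NOISE THRESHOLD FOR STIEFEL MANIFOLD OPTIMIZATION IN REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An actor-critic agent with orthogonal weights can learn from $d$-dimensional observations as though it saw the latent state. Anonymous (2026) derives this match as a limit in which the learning rate $\eta$ and the observation noise $\epsilon$ are both $O(d^{-1/2})$. We prove a non-asymptotic theorem that reaches every noise level $\epsilon=d^{-a}$, $a>0$. Put $\lambda=\eta\epsilon^2d$ and $\kappa=\epsilon^4d$. When $\lambda(1+\kappa)$ is bounded, the sampled algorithm stays within $O(\sqrt\eta+\epsilon)$ of an explicit ordinary differential equation (ODE) whose dimension does not depend on $d$. The earlier ODE is the case $\lambda=\kappa=0$. In general the weights are damped, the trace of the critic becomes a learned bias, and the temporal-difference error passes through a sine determined by the depth. At $\eta\asymp d^{-1/2}$, the noise threshold is $\epsilon\asymp d^{-1/4}$. Below it the earlier ODE is valid, at it a different ODE takes over, and above it the effective policy stays at zero.

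## 1 INTRODUCTION

A reinforcement learning (RL) agent that acts from images receives many noisy coordinates describing a few state variables. Learning theory therefore looks for a small set of summary statistics whose evolution is closed. High-dimensional descriptions of this type exist for policy gradients with a perceptron (Patel et al., 2023) and for temporal-difference (TD) learning with linear features (Bordelon et al., 2023). Todorov & Sabatelli (2026) show that a fixed orthonormal bottleneck preserves low-dimensional gradient dynamics.

The closest work is Anonymous (2026), which we call the source. It studies the linear-quadratic regulator (LQR) with deep linear actors and critics trained on the Stiefel manifold. Its main theorem says that learning from observations ("upstairs") converges to an ODE for learning from states ("downstairs"). That theorem gives no rate, requires an orthonormal observation map, and takes $\eta,\epsilon=O(d^{-1/2})$. The last condition keeps the total noise energy $\epsilon^2d$ of an observation bounded.

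We study observations that consist mostly of noise. In subspace tracking and supervised learning, such noise adds a second-order correction to the limiting ODE (Wang et al., 2018; Ben Arous et al., 2022). The actor here receives a correction of that known kind. The quadratic critic behaves differently, in three ways:

- One update can rotate it by an angle of order one, so no finite Taylor expansion of the retraction gives the limit.
- Its output on pure noise has variance of order $\epsilon^4d$, which may diverge.
- Its trace moves on a time scale that may be much faster than that of the other summaries.

We resolve all three effects in one ODE, with the same number of variables as the source's and a dimension-free error bound. Within the range of this theorem we then determine exactly when the source's ODE is the limit. A complementary lower bound limits the acceleration that depth can provide. It is a closed-loop counterpart of the linear dependence on $d$ that Zhang et al. (2024) prove for system identification.

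## 2 CAYLEY UPDATES FOR PRODUCTS OF ORTHOGONAL MATRICES

Write $\mathrm{St}(d,q)$ for the $d\times q$ matrices with orthonormal columns, and set
$$f_n(x)=\Big(\frac{1-x/2}{1+x/2}\Big)^n .$$
The Cayley step (Wen & Yin, 2013) moves an orthogonal matrix $X$ against a direction $D$ by
$$X^+=f_1\big(\eta(DX^\top-XD^\top)\big)X. \tag{1}$$
Following Arora et al. (2018), the source computes the effect of (1) on a product to first order in $\eta$. We need the exact form.

**Lemma 1.** *Let $V=X_n\cdots X_1V_0$, with $X_l$ orthogonal and $V_0\in\mathrm{St}(d,q)$ frozen. Suppose each $X_l$ takes the step (1), with the direction obtained by the chain rule from a direction $D$ for $V$. Then*
$$V^+=f_n(\eta\Omega)V,\qquad \Omega=DV^\top-VD^\top .$$

*Proof.* Put $P_l=X_n\cdots X_{l+1}$. The direction for $X_l$ is $D_l=P_l^\top D(X_{l-1}\cdots X_1V_0)^\top$, so $D_lX_l^\top=P_l^\top DV^\top P_l$. Hence $X_l^+=P_l^\top f_1(\eta\Omega)P_{l-1}$, and the product telescopes. □

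The step (1) commutes with transposing both $X$ and $D$. The lemma therefore also covers products whose frozen layer is on the left.

## 3 LQR WITH NOISY HIGH-DIMENSIONAL OBSERVATIONS

The source's continuous-time formulas evaluate quadratic functions on white noise. We analyze its sampled procedure (its Algorithm 1), in which every quantity is defined. Fix a sampling interval $h$, a discount $\gamma=e^{-\beta h}<1$ and weights $w_j=h\gamma^j$. An episode has frames $j=0,\dots,K$, where $K\le\infty$, and starts from a fixed $s_0\in\mathbb R^{d_s}$:
$$x_j=\Phi(s_j),\quad o_j=Mx_j+\epsilon\xi_j,\quad a_j=W^\top o_j+\zeta_j,\quad s_{j+1}=As_j+Ba_j+\nu_j .$$
Here $M\in\mathrm{St}(d,d_x)$ and $\xi_j\sim N(0,I_d)$. The exploration $\zeta_j\in\mathbb R^{d_a}$ and the process noise $\nu_j$ are centered Gaussians with fixed covariances. All noises are independent, within and across episodes. The reward is $r(s,a)=s^\top Qs+a^\top Ra$, and the objective is $J(W)=\mathbb E\sum_{j\le K}w_jr(s_j,a_j)$.

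The source has $\Phi(s)=s$. A linear observation map $M'$ with arbitrary columns is covered by its polar decomposition, with $\Phi(s)=(M'^\top M')^{1/2}s$.

### 3.1 Networks and Summary Matrices

We use the source's networks of depth $L\ge2$ and name their end-to-end products
$$U=U_L\cdots U_1,\quad u^\top=U'_L\cdots U'_1,\quad Z=Z_L\cdots Z_1,\quad z^\top=Z'_L\cdots Z'_1,\quad W^\top=W_L\cdots W_1 .$$
The boundary layers $U'_L,Z'_L\in\mathbb R^{1\times d}$, $W_L\in\mathbb R^{d_a\times d}$ and $Z_1,Z_1'\in\mathbb R^{d\times d_a}$ are frozen, with orthonormal rows or columns. All other layers are trainable $d\times d$ orthogonal matrices. The value and advantage estimates are
$$\varphi(o)=o^\top Uo+u^\top o+c,\qquad \psi(o,a)=(Z^\top o+z)^\top(a-W^\top o).$$

Our summaries are $\Theta=(\theta,b)$, where $\theta=(\widehat U,\widehat u,\widehat Z,\widehat W,z)$ and
$$\widehat U=M^\top UM,\qquad \widehat V=M^\top V\ \ (V=u,Z,W),\qquad b=c+m,\qquad m=\epsilon^2\operatorname{tr}U .$$
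Up to transposition these are the source's summaries, except that $b$ replaces $c$. The variable $\theta$ lies in the compact convex set $\mathcal B$ on which every block has operator norm at most one.

### 3.2 Actor-Critic Updates

For a finite bootstrap length $1\le\ell\le K$, the TD error is
$$\delta_j=\varphi(o_j)-\gamma^\ell\varphi(o_{j+\ell})-h\sum_{i<\ell}\gamma^i\big[r(s_{j+i},a_{j+i})-\psi(o_{j+i},a_{j+i})\big]. \tag{2}$$
From now on, sums over $j$ run from $0$ to $K-\ell$. The directions are
$$D_U=\sum_jw_j\delta_jo_jo_j^\top,\qquad D_z=\sum_jw_j\delta_j\zeta_j,\qquad D_V=\sum_jw_jo_jy_j^\top,$$
where $y_j$ equals $\delta_j$, $\delta_j\zeta_j$ and $-(Z^\top o_j+z)$ for $V=u,Z,W$ respectively.

After each episode, every trainable layer takes the step (1), and $c^+=c-\eta\gamma_c\sum_jw_j\delta_j$. Thus the critics descend and the actor ascends, as in the source's Algorithm 1. We allow any $\gamma_c\in[0,1]$, since that algorithm uses $1$ and the source's theorem uses $1-\gamma^\ell$. A subscript $k$ on a parameter denotes its value after $k$ episodes.

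The **downstairs episode** uses the same $\zeta_j,\nu_j$ and has no observation noise:
$$\bar x_j=\Phi(\bar s_j),\qquad \bar a_j=\widehat W^\top\bar x_j+\zeta_j,\qquad \bar s_{j+1}=A\bar s_j+B\bar a_j+\nu_j,\qquad \bar s_0=s_0 .$$
Its objective is $\bar J(\widehat W)$. Its TD error $\bar\delta_j$ is (2) with $(s,a,o,U,u,Z,W,c)$ replaced by $(\bar s,\bar a,\bar x,\widehat U,\widehat u,\widehat Z,\widehat W,b)$.

## 4 THEORETICAL RESULT: THE MATCH BEYOND BOUNDED NOISE ENERGY

Let $\eta\in(0,1]$ and $\epsilon\in[0,1]$, and define
$$\lambda=\eta\epsilon^2d,\qquad \kappa=\epsilon^4d,\qquad \omega=1+\kappa,\qquad \rho=\tfrac1d\operatorname{tr}(U_0^2),\qquad \mathfrak e=\sqrt\eta+\epsilon .$$

**Assumption 1 (Episodes).** *Either $K<\infty$ and $\Phi$ is Lipschitz, or $K=\infty$, $\Phi$ is linear, and $A+B\widehat W^\top\Phi$ has spectral radius below one whenever $\|\widehat W\|\le1$.*

**Assumption 2 (Scaling).** *For some constant $\Lambda\ge1$,*
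$$\lambda\omega\le\Lambda,\qquad \epsilon^\Lambda d\le\Lambda,\qquad |c_0|+|m_0|\le\Lambda,\qquad \omega\le\Lambda\big(1+\kappa(1-\rho)\big).$$

Finite episodes need no stability condition. For infinite episodes we ask for more than the source's discounted stability. Some strengthening is needed, because $D_U$ is quartic in the state and its mean can diverge under discounted stability alone.

In the source's regime, Assumption 2 holds for every orthogonal initialization with bounded $c_0$. It also allows $\epsilon=d^{-a}$ for any $a>0$, with a suitable $\eta$. By *Haar initialization* we mean that all layers are independent and uniformly distributed, and $c_0=0$. Then $\mathbb E\|\theta_0\|^2=O(1/d)$, and $\operatorname{tr}U_0$ and $\operatorname{tr}U_0^2$ have bounded second moments. So $\Theta_0\to0$ and $\rho\to0$ in probability, and the last two conditions hold for $\Lambda\ge2$ with probability tending to one.

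To state the ODE, let $g_j$ be independent standard Gaussians, independent of the downstairs episode. Define
$$\delta_j^*=\bar\delta_j+\sqrt{\kappa(1+\rho)}\,(g_j-\gamma^\ell g_{j+\ell}),$$
$$S(t)=\frac{\sin\big(2L\arctan(\lambda t/2)\big)}{\lambda},\qquad H(t)=\frac{1-\cos\big(2L\arctan(\lambda t/2)\big)}{\lambda}.$$
At $\lambda=0$ these mean $S(t)=Lt$ and $H=0$. Let $y_j^*$ equal $\delta_j^*$, $\delta_j^*\zeta_j$ and $-(\widehat Z^\top\bar x_j+z)$ for $V=u,Z,W$ respectively. The ODE $\dot\Theta=F(\Theta)$ is
$$
\begin{aligned}
\dot{\widehat U}&=-\mathbb E\sum_j\Big[S(w_j\delta_j^*)\big(\bar x_j\bar x_j^\top-\widehat U\bar x_j\bar x_j^\top\widehat U\big)+H(w_j\delta_j^*)\big(\bar x_j\bar x_j^\top\widehat U+\widehat U\bar x_j\bar x_j^\top\big)\Big],\\
\dot{\widehat V}&=-(L-1)\,\mathbb E\sum_jw_j\big(\bar x_jy_j^{*\top}-\widehat Vy_j^*\bar x_j^\top\widehat V\big)-\frac{(L-1)^2\lambda}{2}\,\widehat V\,\mathbb E\sum_jw_j^2y_j^*y_j^{*\top},\\
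\dot z&=-(L-2)\,\mathbb E\sum_jw_j\delta_j^*(\zeta_j-z\zeta_j^\top z),\\
\dot b&=-\mathbb E\sum_j\big[\gamma_cw_j\delta_j^*+\kappa(1-\rho)S(w_j\delta_j^*)\big].
\end{aligned}\tag{3}
$$

**Theorem 1 (Non-asymptotic upstairs/downstairs).** *Under Assumptions 1 and 2, fix $T>0$ and $p\ge2$. Equation (3) has a unique solution $\Theta(\tau)$ on $[0,T]$ starting from $\Theta_0$, and*
$$\mathbb E\max_{k\le T/\eta}\Big(\|\theta_k-\theta(k\eta)\|+\big|J(W_k)-\bar J(\widehat W(k\eta))\big|\Big)^p\le C(\sqrt\eta+\epsilon)^p,$$
$$\mathbb E\max_{k\le T/\eta}\min\{1,|b_k-b(k\eta)|\}^p\le C\omega(\sqrt\eta+\epsilon)^p .$$
*The constant $C$ depends only on the latent problem (including $\Phi,h,\gamma,\ell,K$) and on $L,\Lambda,T,p$. It does not depend on $d,\eta,\epsilon$ or $M$.*

The proof is in Section C.2. Setting $\lambda=\kappa=0$ in (3) gives the source's ODE, with its time integrals sampled. We write $\Theta^\circ$ for the solution of that equation.

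**Corollary 1.** *If also $\kappa\le\Lambda$, then Theorem 1 holds with $\Theta^\circ$, started from $\Theta_0$, in place of $\Theta$, and with $\sqrt\eta+\epsilon+\lambda+\kappa$ in place of $\sqrt\eta+\epsilon$.*

For $\eta,\epsilon=O(d^{-1/2})$ this gives the source's limit with the rate $O(d^{-1/4})$. It also corrects the initial condition: with $U_0=I$ and $\epsilon=d^{-1/2}$, the constant must start from $c_0+1$. The next result shows that neither $\lambda$ nor $\kappa$ can be ignored.

**Theorem 2 (Exact range of the source's ODE).** *Suppose $Q\preceq0$, $R\prec0$, $\Phi(s_0)\ne0$, and the exploration is nondegenerate. Consider a sequence satisfying Assumptions 1 and 2 with fixed $\Lambda$, along which $\mathfrak e\to0$, $\Theta_0\to0$ and $\rho\to0$. Start $\Theta^\circ$ from $0$. Then $\max_{k\le T/\eta}\|\theta_k-\theta^\circ(k\eta)\|\to0$ in probability if and only if $\lambda\to0$ and $\kappa\to0$.*

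When $\lambda\to\infty$, the agent sees too little data to find the signal subspace.

**Theorem 3 (A limit on acceleration).** *Let $K<\infty$, let $\Phi$ be Lipschitz, let $\epsilon\in(0,1]$, and use Haar initialization. For every depth, learning rate and $k$,*
$$\mathbb E\|\widehat W_k\|_F^2\le C\Big(\frac1d+\frac{k}{\epsilon^2d}\Big),$$
*where $C$ depends only on the latent problem.*

Both theorems are proved in Section D.

**The threshold.** Take the source's learning rate $\eta\asymp d^{-1/2}$, Haar initialization, finite episodes, and a problem as in Theorem 2. Then $\lambda\asymp\epsilon^2\sqrt d$ and $\kappa\asymp\lambda^2$, so the three theorems give the following.

| Noise level | Behavior for $k\le T/\eta$ |
|---|---|
| $\epsilon\ll d^{-1/4}$ | The source's ODE is the limit. |
| $\epsilon\asymp d^{-1/4}$ | The source's ODE fails, and (3) is accurate to $O(d^{-1/4})$. |
| $d^{-1/4}\ll\epsilon\le1$ | $\max_k\mathbb E\lVert\widehat W_k\rVert_F^2\to0$. |

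**Depth and acceleration.** In (3), depth multiplies the actor's drift by $L-1$ and its damping by $(L-1)^2$. By Theorem 3, no depth or learning rate produces a nonvanishing effective policy in $o(\epsilon^2d)$ episodes. Conversely, let $d^{-1/2}\ll\epsilon\ll d^{-1/4}$ and $\eta=\lambda_0/(\epsilon^2d)$, with $\lambda_0$ a small constant. By Corollary 1, the agent follows the noiseless learning curve to accuracy $O(\lambda_0)+o(1)$ using $T\epsilon^2d/\lambda_0$ episodes. Whenever that curve moves the policy, the order $\epsilon^2d$ is therefore both necessary and sufficient.

## 5 DISCUSSION

Stiefel actor-critic learning has a closed low-dimensional description even when noise dominates the observations. That description agrees with noiseless latent learning only in a smaller region, which ends at $\epsilon\asymp d^{-1/4}$ for the source's learning rate.

Our results concern a fixed sampling interval, bounded parameter time, isotropic Gaussian observation noise and the Cayley step. They do not identify the dynamics at constant $\epsilon$, or when $\lambda$ is bounded and $\lambda\kappa\to\infty$. The latter case arises only for $\eta\ll d^{-1/2}$.

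## A NOTATION AND BACKGROUND

For a random quantity, $Y=O(t)$ means that its norm is at most $C_pt$ in $L^p$ for every finite $p$, uniformly in the frame indices. Such bounds multiply by Hölder's inequality. By Minkowski's inequality they may be summed against $w_j^{1/4}$ or any higher power of $w_j$. We write $\|\cdot\|_*$ for the nuclear norm.

Put $N=\epsilon^2d$ and $\vartheta=\epsilon^4\operatorname{tr}U^2$, so that $\vartheta_0=\kappa\rho$. Since $\eta\kappa^2=\lambda\kappa\epsilon^2$, Assumption 2 gives
$$\eta\omega^2\le C\mathfrak e^2,\qquad \eta\omega(1+N)\le C,\qquad \omega\mathfrak e^\Lambda\le C. \tag{4}$$
For the last bound, use $\omega\sqrt\eta\le C$ and $\omega\epsilon^\Lambda\le2\Lambda$. Differentiating $S$ and $H$ gives
$$|S(t)|,|H(t)|\le L|t|,\qquad |S'(t)-L|\le C\min\{\lambda|t|,\lambda^2t^2\},\qquad |H'(t)|\le C\lambda|t|. \tag{5}$$

Besides standard Gaussian and martingale moment bounds, we use two published inequalities.

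- **Bobkov (2018).** Let $X_i$ be independent and centered, with total variance $v>0$. For $p\ge1$, the $p$-Wasserstein distance between the law of $\sum_iX_i$ and $N(0,v)$ is at most $C_p\big(v^{-1}\sum_i\mathbb E|X_i|^{p+2}\big)^{1/p}$.
- **Rio (2009).** If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2$.

**Lemma 2 (Episodes).** *The variables $s_j,x_j,a_j$ are $O(1)$ and differ from $\bar s_j,\bar x_j,\bar a_j$ by $O(\epsilon)$. Replacing $\widehat W$ by $\widehat W'$ changes the downstairs variables by $O(\|\widehat W-\widehat W'\|)$. Consequently $|J(W)-\bar J(\widehat W')|\le C(\epsilon+\|\widehat W-\widehat W'\|)$. For deterministic $P$ with $\|P\|\le2$,*
$$o_i^\top Po_j=\mathbf 1_{i=j}\,\epsilon^2\operatorname{tr}P+O(\sqrt\omega). \tag{6}$$

*Proof.* The upstairs recursion is the downstairs recursion with the extra input $\epsilon BW^\top\xi_j=O(\epsilon)$. For $K<\infty$, the first two claims follow by induction on $j$. For $K=\infty$, compactness makes the powers of $A+B\widehat W^\top\Phi$ decay geometrically, uniformly in $\widehat W$, and the claims follow by variation of constants. The downstairs bounds also hold for $\widehat W$ in a slightly larger ball. The bound on $J$ follows because $r$ is quadratic.

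In (6), the terms containing $x_i$ or $x_j$ are $O(1)$. The remaining term $\epsilon^2\xi_i^\top P\xi_j$ deviates from its mean by $O(\epsilon^2\|P\|_F)=O(\sqrt\kappa)$. □

## B PROOF OF THE EFFECTIVE DYNAMICS FOR ONE UPDATE

In this section the parameters are fixed, expectations are over one episode, and $\Delta$ denotes the change in one update. We assume $|b|\le\Lambda_1$ throughout. Where stated, we also assume
$$|c|\le\Lambda_2,\qquad |\vartheta-\kappa\rho|\le\Lambda_2\epsilon^2\omega. \tag{7}$$
Constants may depend on $\Lambda_1$. They depend on $\Lambda_2$ only where (7) is assumed.

### B.1 Structure of the TD Error

Let $\Pi$ be the orthogonal projection onto the span of the columns of $M,UM,U^\top M,u,Z,W$. Its rank is bounded independently of $d$. Let $\mathcal A$ be the $\sigma$-field generated by all $\nu_j,\zeta_j,\Pi\xi_j$. The upstairs and downstairs states and actions are $\mathcal A$-measurable. So are $M^\top o_j$, $M^\top Uo_j$, $M^\top U^\top o_j$ and $V^\top o_j$, which lie within $O(\epsilon)$ of $\bar x_j$, $\widehat U\bar x_j$, $\widehat U^\top\bar x_j$ and $\widehat V^\top\bar x_j$ respectively.

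Call a function $\Psi$ *admissible* if $\Psi(t)=\alpha t+\Psi_1(t)$ with $|\alpha|\le C$, $\Psi_1(0)=0$ and $|\Psi_1'(t)|\le C\lambda|t|$. The functions $t$, $\lambda t^2$, $S$ and $H$ are admissible.

**Lemma 3.** *We have $\delta_j=O(\sqrt\omega)$ and $\mathbb E\delta_j=O(1)$. Suppose (7) holds, $\Psi$ is admissible, and $Y=O(1)$ is $\mathcal A$-measurable. Suppose also that $Y=\bar Y+O(\epsilon)$, where $\bar Y$ is a function of the downstairs episode. Then*
$$\mathbb E[\Psi(w_j\delta_j)Y]=\mathbb E[\Psi(w_j\delta_j^*)\bar Y]+O(w_j\epsilon),$$
*and both expectations are $O(w_j)$.*

*Proof.* Put $U^\perp=(I-\Pi)U(I-\Pi)$ and $q_j=\epsilon^2(\xi_j^\top U^\perp\xi_j-\operatorname{tr}U^\perp)$. The $q_j$ are i.i.d., centered, $O(\sqrt\kappa)$ and independent of $\mathcal A$. The matrix $U-U^\perp$ has bounded rank and norm, so $\epsilon^2\xi_j^\top U\xi_j=m+q_j+O(\epsilon^2)$. With Lemma 2 this gives
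$$\delta_j=\bar\delta_j+q_j-\gamma^\ell q_{j+\ell}+O(\epsilon),\qquad \bar\delta_j=O(1), \tag{8}$$
which proves the first statement.

Let $\mu_i\in[-1,1]$ be the eigenvalues of the symmetric part of $U^\perp$. Then $q_j$ is a sum of independent terms $\epsilon^2\mu_i(G_i^2-1)$, with $G_i$ standard Gaussian. Its variance is
$$v=2\epsilon^4\sum_i\mu_i^2=\kappa+\vartheta+O(\epsilon^4).$$
Bobkov's inequality bounds its $p$-Wasserstein distance to $N(0,v)$ by $C_p\epsilon^2$. The quantile coupling attains this distance for all $p$ at once. It gives i.i.d. standard Gaussians $g_j$, independent of $\mathcal A$, with $q_j=\sqrt v\,g_j+O(\epsilon^2)$. If $v=0$, take fresh Gaussians. By (7), $|\sqrt v-\sqrt{\kappa(1+\rho)}|\le C\epsilon\sqrt\omega$. Hence
$$\delta_j-\delta_j^*=O(\epsilon\sqrt\omega).$$

For the linear part of $\Psi$, the terms containing $q$ or $g$ have mean zero by independence. So (8) gives $\mathbb E[\delta_jY]=\mathbb E[\bar\delta_j\bar Y]+O(\epsilon)=\mathbb E[\delta_j^*\bar Y]+O(\epsilon)$, and these means are $O(1)$.

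For the nonlinear part, $\Psi_1(w_j\delta_j)=O(w_j^2\lambda\omega)$ and $\Psi_1(w_j\delta_j)-\Psi_1(w_j\delta_j^*)=O(w_j^2\lambda\omega\epsilon)$. Since $\lambda\omega\le\Lambda$, the lemma follows. □

### B.2 Effective Dynamics of the Policy and the Linear Critics

**Lemma 4.** *Under (7), each block $Y\in\{\widehat u,\widehat Z,\widehat W,z\}$ satisfies $\Delta Y=O(\eta\sqrt\omega)$ and $\mathbb E\Delta Y=\eta F_Y(\Theta)+O(\eta\mathfrak e)$.*

*Proof.* Let $V\in\{u,Z,W\}$, $n=L-1$ and $D=D_V$. We have $y_j=O(\sqrt\omega)$ and $o_j=O(\sqrt{1+N})$. So (4) gives $\eta\|\Omega\|=O(\sqrt\eta)$ for the matrix $\Omega$ of Lemma 1.

The function $f_n(it)=e^{-2in\arctan(t/2)}$ has bounded third derivative in $t$, and $\Omega$ is skew-symmetric. Therefore
$$\Delta V=-n\eta\Omega V+\tfrac12n^2\eta^2\Omega^2V+O(\eta^{3/2}),$$
where
$$\Omega V=D-VD^\top V,\qquad \Omega^2V=-VD^\top D+DV^\top D-DD^\top V+V(D^\top V)^2 .$$
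Both $M^\top D$ and $V^\top D$ are $O(\sqrt\omega)$. By (6), $D^\top D=N\sum_jw_j^2y_jy_j^\top+O(\omega^{3/2})$. Using (4), we obtain
$$\Delta\widehat V=-n\eta\sum_jw_j\big(M^\top o_jy_j^\top-\widehat Vy_jo_j^\top V\big)-\tfrac12n^2\eta\lambda\widehat V\sum_jw_j^2y_jy_j^\top+O(\eta\mathfrak e).$$
This is $O(\eta\sqrt\omega)$. For $u$ and $Z$, apply Lemma 3 with $\Psi(t)=t$ and $\Psi(t)=\lambda t^2$ to get the mean. For $W$, use $y_j=y_j^*+O(\epsilon)$.

For $z$, repeat the calculation with $n=L-2$, $V=(Z'_L\cdots Z_2')^\top$ and $y_j=\delta_j$, replacing $M$ by $Z_1'$ and $o_j$ by $Z_1'\zeta_j$. Now $D^\top D=O(\omega)$, so the second-order term is absorbed in the error. □

### B.3 Effective Dynamics of the Quadratic Critic and Its Trace

For $U$, the matrix $\eta\Omega$ need not be small. We keep the whole retraction, in the factored form that Wen & Yin (2013) use for computation, and approximate only a Gram matrix.

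**Lemma 5.** *Under (7),*
$$\Delta\widehat U=O(\eta\sqrt\omega),\qquad \mathbb E\Delta\widehat U=\eta F_{\widehat U}(\Theta)+O(\eta\mathfrak e),$$
$$\Delta b=O(\eta\omega^{3/2}),\qquad \mathbb E\Delta b=\eta F_b(\Theta)+O(\eta\omega\mathfrak e).$$

*Proof.* Let $X$ have the column pairs $w_j^{1/4}(o_j,Uo_j)$, and put
$$\mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mathcal J=\bigoplus_jw_j^{1/2}\delta_j\mathsf J,\qquad \mathcal G=\eta X^\top X,\qquad \mathcal G_0=\bigoplus_j\lambda w_j^{1/2}I_2 .$$
For $K=\infty$ the last three are almost surely bounded operators on square-summable sequences. We have $\Omega=D_UU^\top-UD_U=X\mathcal JX^\top$ and $\|\mathcal J\|_*=O(\sqrt\omega)$.

The function $\tilde f(x)=(1-f_L(x))/x=(1+x/2)^{-1}\sum_{i<L}f_i(x)$ is a polynomial in $(1+x/2)^{-1}$. For any $\mathcal G'\succeq0$,
$$(I+\tfrac12\mathcal J\mathcal G')^{-1}=I-\tfrac12\mathcal J\mathcal G'^{1/2}\big(I+\tfrac12\mathcal G'^{1/2}\mathcal J\mathcal G'^{1/2}\big)^{-1}\mathcal G'^{1/2}.$$
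Because $\mathcal J$ is skew-symmetric, this inverse exists and has norm at most $1+\frac12\|\mathcal J\|\|\mathcal G'\|$. Since $\eta\Omega X=X\mathcal J\mathcal G$, Lemma 1 gives the exact identity
$$\Delta U=-\eta X\mathcal TX^\top U,\qquad \mathcal T=\tilde f(\mathcal J\mathcal G)\mathcal J. \tag{9}$$

Under (7), $m=b-c$ is bounded. So (6) gives $\|\mathcal G-\mathcal G_0\|=O(\eta\sqrt\omega)$, and hence $\|\mathcal J\|(\|\mathcal G\|+\|\mathcal G_0\|)=O(1)$. Put $\mathcal T_0=\tilde f(\mathcal J\mathcal G_0)\mathcal J$. The resolvent identity and (4) yield
$$\|\mathcal T\|_*=O(\sqrt\omega),\qquad \|\mathcal T-\mathcal T_0\|_*=O(\eta\omega^{3/2})=O(\mathfrak e^2). \tag{10}$$
As $\mathsf J^2=-I_2$, the formula for $f_L(it)$ shows that
$$\mathcal T_0=\bigoplus_jw_j^{-1/2}\big[H(w_j\delta_j)I_2+S(w_j\delta_j)\mathsf J\big].$$

Both $M^\top X$ and $X^\top UM$ are $O(1)$. Substituting $\mathcal T_0$ in (9) therefore gives
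$$\Delta\widehat U=-\eta\sum_jM^\top\Big[S(w_j\delta_j)(o_jo_j^\top-Uo_jo_j^\top U)+H(w_j\delta_j)(o_jo_j^\top U+Uo_jo_j^\top)\Big]M+O(\eta\mathfrak e^2).$$
The two claims about $\widehat U$ follow from (5) and Lemma 3.

For the trace, (9) gives $\Delta m=-\eta\operatorname{tr}(\mathcal T\,\epsilon^2X^\top UX)$. The $(i,j)$ block of $X^\top UX$ is
$$(w_iw_j)^{1/4}\begin{pmatrix}o_i^\top Uo_j&o_i^\top U^2o_j\\o_i^\top o_j&o_i^\top Uo_j\end{pmatrix}.$$
By (6), in operator norm,
$$\epsilon^2X^\top UX=\bigoplus_jw_j^{1/2}\begin{pmatrix}0&\vartheta\\\kappa&0\end{pmatrix}+O(\epsilon^2\sqrt\omega).$$
Together with (10) and $|\vartheta|\le\kappa$, this gives
$$\Delta m=-\eta(\kappa-\vartheta)\sum_jS(w_j\delta_j)+O(\eta\omega\mathfrak e^2). \tag{11}$$
Add $\Delta c=-\eta\gamma_c\sum_jw_j\delta_j$. The claims about $b$ follow from Lemma 3 and $\kappa-\vartheta=\kappa(1-\rho)+O(\epsilon^2\omega)$. □

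### B.4 Control of the Auxiliary Variables

The next lemma does not assume (7). We will use it to show that (7) persists during training.

**Lemma 6.** *We have $\Delta c=O(\eta\sqrt\omega)$, $\mathbb E\Delta c=O(\eta)$, $\Delta\vartheta=O(\eta\epsilon^2\omega^{3/2})$ and $\mathbb E\Delta\vartheta=O(\eta\epsilon^2\omega)$.*

*Proof.* The bounds for $c$ follow from the first statement of Lemma 3. Let $\Omega=D_UU^\top-UD_U$ and $E=f_L(\eta\Omega)-I$. The spectral theorem gives $\|E\|_F\le L\eta\|\Omega\|_F$ and $\|E+L\eta\Omega\|_*\le C\eta^2\|\Omega\|_F^2$. Also $\|\Omega\|_F=O(\sqrt\omega(1+N))$, so $\eta^2\|\Omega\|_F^2=O(\eta(1+N))$ by (4). Hence
$$\Delta\operatorname{tr}U^2=2\operatorname{tr}(EU^2)+\operatorname{tr}(EUEU)=-2L\eta\sum_jw_j\delta_j\,o_j^\top(U-U^3)o_j+O(\eta(1+N)).$$
By (6), $o_j^\top(U-U^3)o_j$ is a deterministic number of size at most $2N$, plus $O(\sqrt\omega)$. The sum is therefore $O(N\sqrt\omega+\omega)$, and its mean is $O(N+\omega)$. Multiply by $\epsilon^4$ and use $\epsilon^4N=\epsilon^2\kappa$. □

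## C PROOF OF THE MAIN RESULT

### C.1 Bounds for the Effective ODE

The error $\bar\delta_j$ is affine in $b$, with slope $1-\gamma^\ell$. We may thus write
$$\mathbb E\sum_jw_j\bar\delta_j=\alpha\,(b-b_*(\theta)),\qquad \alpha=(1-\gamma^\ell)\sum_jw_j>0,$$
where $b_*$ is bounded and Lipschitz on $\mathcal B$ by Lemma 2. Then
$$F_b=-\alpha\big(\gamma_c+L\kappa(1-\rho)\big)(b-b_*(\theta))-\kappa(1-\rho)\mathcal R,\qquad \mathcal R=\mathbb E\sum_j\big[S(w_j\delta_j^*)-Lw_j\delta_j^*\big]. \tag{12}$$

**Lemma 7.** *On $\mathcal B\times[-\Lambda_1,\Lambda_1]$, the field $F_\theta$ is bounded and Lipschitz with constant $C$, and $F_b$ is bounded and Lipschitz with constant $C\omega$. Moreover $\partial_bF_b\le-c_*\omega+C$ for a constant $c_*>0$. The solution of (3) exists uniquely on $[0,T]$, with $\theta(\tau)\in\mathcal B$ and $|b(\tau)|\le\Lambda_0$, where $\Lambda_0$ does not depend on $d,\eta,\epsilon$.*

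*Proof.* Split each admissible function in (3) into its linear and nonlinear parts. The Gaussians $g_j$ drop out of the linear parts. The nonlinear parts are $O(w_j^2\lambda\omega)$, and their derivatives with respect to $\bar\delta_j$ are $O(w_j^2\lambda\sqrt\omega)$. Lemma 2 now gives the size and Lipschitz bounds, also on a neighborhood of $\mathcal B$.

By (5), $\kappa|\partial_b\mathcal R|\le C\kappa\lambda\sqrt\omega\le C\sqrt\omega$. Since $\kappa(1-\rho)\ge\omega/\Lambda-1$, equation (12) gives the bound on $\partial_bF_b$.

A unique local solution therefore exists. We show that it stays in $\mathcal B$. The equations for $\widehat V$ and $z$ have the form $\dot{\widehat V}=-(Y-\widehat VY^\top\widehat V)-\widehat VE$ with $E\succeq0$. So $P=I-\widehat V\widehat V^\top$ satisfies
$$\dot P=\widehat VY^\top P+PY\widehat V^\top+2\widehat VE\widehat V^\top .$$
The equation for $\widehat U$ has the form $\dot{\widehat U}=-(Y-\widehat UY\widehat U)-E\widehat U-\widehat UE$, with $Y$ symmetric and $E\succeq0$ because $H\ge0$. So $P=I-\widehat U\widehat U^\top$ satisfies
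$$\dot P=(\widehat UY-E)P+P(\widehat UY-E)^\top+2E+2\widehat UE\widehat U^\top .$$
Both are Lyapunov equations with positive semidefinite forcing. By variation of constants they preserve $P\succeq0$.

It remains to bound $b$. By (5), $|\mathcal R|\le C\lambda(\omega+b^2)\le C(1+b^2/\omega)$, with $C$ independent of $b$. By (12), there is a constant $\Lambda'>\Lambda$ such that $bF_b<0$ at $|b|=\Lambda'$ whenever $\omega\ge\Lambda'^2$. In that case $|b(\tau)|\le\Lambda'$. If instead $\omega<\Lambda'^2$, then $|S(t)|\le L|t|$ gives $|F_b|\le C(1+|b|)$, and Grönwall's inequality applies. □

### C.2 Proof of Theorem 1

A direct Grönwall argument would lose a factor $e^{C\omega T}$. We avoid this by using the contraction in $b$. We may assume that $\mathfrak e$ is below a small constant, since otherwise the claims follow from boundedness. Then $\eta\omega$ is small by (4).

**Stopping.** Set $\Lambda_1=\Lambda_0+1$. Lemma 6 gives a constant $C_1$ with $|\mathbb E\Delta c|\le C_1\eta$ and $|\mathbb E\Delta\vartheta|\le C_1\eta\epsilon^2\omega$. Set $\Lambda_2=\Lambda+C_1T+1$. For $k\le T/\eta$, define
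$$\mathcal D_k=\theta_k-\theta(k\eta),\qquad \mathcal E_k=b_k-b(k\eta).$$
Let $k_*$ be the first such $k$ at which $|\mathcal E_k|>1$ or (7) fails, and $k_*=\infty$ if there is none.

By Lemma 7, the error of one Euler step of (3) is at most $C\eta^2\omega$ in $\theta$ and $C\eta^2\omega^2$ in $b$. Lemmas 4, 5 and 7 thus give, for $k<k_*$,
$$\mathcal D_{k+1}=\mathcal D_k+I_k+\mathcal M_k,\qquad \mathcal E_{k+1}=(1-\eta\alpha_k)\mathcal E_k+I'_k+\mathcal M'_k. \tag{13}$$
Here $I_k,I_k',\alpha_k$ are determined by the first $k$ episodes and satisfy
$$\|I_k\|\le C\eta(\|\mathcal D_k\|+|\mathcal E_k|+\mathfrak e),\qquad |I'_k|\le C\eta\omega(\|\mathcal D_k\|+\mathfrak e),\qquad c_*\omega-C\le\alpha_k\le C\omega .$$
The terms $\mathcal M_k=O(\eta\sqrt\omega)$ and $\mathcal M'_k=O(\eta\omega^{3/2})$ are martingale differences.

**Errors up to stopping.** Put
$$X_k=\Big\|\max_{i\le k\wedge k_*}\|\mathcal D_i\|\Big\|_{L^p},\qquad Y_k=\|\mathcal E_k\mathbf 1_{k\le k_*}\|_{L^p}.$$
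The Burkholder–Davis–Gundy (BDG) inequality and $\sqrt{\eta\omega}\le C\mathfrak e$ give
$$X_k\le C\mathfrak e+C\eta\sum_{i<k}(X_i+Y_i). \tag{14}$$
Let $t=c_*\eta\omega$. The event $\{k+1\le k_*\}$ is determined by the first $k$ episodes, so Rio's inequality applies to (13). It gives
$$
\begin{aligned}
Y_{k+1}^2&\le\big[(1-t)(1+C\eta)Y_k+Ct(X_k+\mathfrak e)\big]^2+C\eta^2\omega^3\\
&\le(1-t)(1+C\eta)^2Y_k^2+Ct(X_k+\mathfrak e)^2 .
\end{aligned}
$$
The second line uses convexity of the square and $\eta\omega^2\le C\mathfrak e^2$. Since $Y_0=0$, $X_k$ is nondecreasing and $\sum_it(1-t)^i\le1$, iteration yields $Y_k\le C(X_k+\mathfrak e)$. Substituting in (14) and applying Grönwall's inequality, we obtain
$$X_k+Y_k\le C\mathfrak e. \tag{15}$$

**The maximal error in $b$.** Divide the indices into at most $T\omega+2$ blocks of length at most $n_0=\lceil1/(\eta\omega)\rceil$. Sum the second recursion of (13) within one block, up to $k_*$. By (15), the starting value and the sum of the absolute drift terms have $L^p$ norm at most $C\mathfrak e$. By BDG, the maximum of the martingale part has $L^p$ norm at most $C\sqrt{n_0}\,\eta\omega^{3/2}\le C\sqrt\eta\,\omega\le C\mathfrak e$. Adding $p$-th moments over the blocks gives
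$$\mathbb E\max_{k\le k_*\wedge(T/\eta)}|\mathcal E_k|^p\le C\omega\mathfrak e^p. \tag{16}$$

**Removing the stopping.** If (7) fails at $k_*$, then the stopped martingale part of $c$ exceeds $1$ in absolute value, or that of $\vartheta$ exceeds $\epsilon^2\omega$. By Lemma 6 and BDG, each event has probability at most $C(\eta\omega)^{p/2}\le C\mathfrak e^p$. With (16), this gives $\mathbb P(k_*<\infty)\le C\omega\mathfrak e^p$ for every $p\ge2$. Apply this bound with $p+\Lambda$ in place of $p$ and use (4). The result is
$$\mathbb P(k_*<\infty)\le C\mathfrak e^p .$$
Both $\theta_k$ and $\theta(k\eta)$ lie in the bounded set $\mathcal B$. So (15) and (16) give the stated bounds for $\theta$ and $b$, and Lemma 2 gives the bound for $J$. □

### C.3 Proof of Corollary 1

Now $\omega$ is bounded. By (5), the field $F$ differs from its value at $\lambda=\kappa=0$ by at most $C(\lambda+\kappa)$ for $\theta\in\mathcal B$ and bounded $b$. Lemma 7 applies to both fields. Grönwall's inequality gives $\sup_{\tau\le T}\|\Theta(\tau)-\Theta^\circ(\tau)\|\le C(\lambda+\kappa)$, and Theorem 1 finishes the proof. □

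In this regime (11) also gives $\max_{k\le k_*\wedge(T/\eta)}|m_k-m_0|=O(\kappa+\mathfrak e^2)$. Hence the source's variable $c_k$ follows $b^\circ(k\eta)-m_0$.

## D PROOFS FOR THE NOISE THRESHOLD

### D.1 Proof of Theorem 2

Sufficiency follows from Corollary 1 and continuous dependence on the initial value.

For necessity, suppose the convergence holds. By Theorem 1, the $\theta$-components of the solutions of (3) converge uniformly to $\theta^\circ$. If $(\lambda,\kappa)\not\to(0,0)$, pass to a subsequence along which $(\lambda,\kappa)\to(\lambda_\infty,\kappa_\infty)\ne(0,0)$, allowing $\kappa_\infty=\infty$.

At $\Theta=0$, the downstairs TD error is $\bar\delta_j=-h\sum_{i<\ell}\gamma^ir(\bar s_{j+i},\zeta_{j+i})$, which is almost surely positive. Hence $b_*(0)<0$. Define, at $\Theta=0$,
$$A_0=\mathbb E\sum_jw_j\bar\delta_j\|\bar x_j\|^2,\qquad A_1=(1-\gamma^\ell)\,\mathbb E\sum_jw_j\|\bar x_j\|^2>0 .$$
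The initial slope of $\operatorname{tr}\widehat U^\circ$ is $-LA_0$. We reach a contradiction in each of three cases.

*Case 1: $\lambda_\infty>0$.* Then $\kappa_\infty<\infty$, and the solutions converge to the solution of (3) with parameters $(\lambda_\infty,\kappa_\infty)$ and $\rho=0$. The function $t\mapsto Lt-S(t)$ is odd and strictly increasing. Its mean under a distribution symmetric about a positive number is therefore positive. Conditioning on the downstairs episode and using $\bar x_0\ne0$, we obtain $\operatorname{tr}F_{\widehat U}(0)>-LA_0$. So the initial slopes differ.

*Case 2: $\lambda_\infty=0$ and $0<\kappa_\infty<\infty$.* The limit $(\theta^\circ,b)$ solves an ODE with the same $F_\theta$ as the source's. Thus $\operatorname{tr}F_{\widehat U}(\theta^\circ,b)=\operatorname{tr}F_{\widehat U}(\theta^\circ,b^\circ)$. This function is affine in its second argument, with slope close to $-LA_1\neq0$ for small $\tau$. It follows that $b=b^\circ$ near zero. But (12) gives $\dot b(0)-\dot b^\circ(0)=\alpha L\kappa_\infty b_*(0)\ne0$.

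*Case 3: $\kappa_\infty=\infty$.* By (5), replacing $S(t)$ by $Lt$ changes $F_{\widehat U}$ and $\mathcal R$ by at most $C\lambda^2\omega^{3/2}\le C\omega^{-1/2}\to0$. Integrate (12) and divide by $\kappa$. Since $b$ is bounded, $\int_0^\tau(b-b_*(\theta))\to0$. Lemma 7 also gives $\|\theta(\tau)\|\le C\tau+o(1)$ and
$$\operatorname{tr}F_{\widehat U}(\theta,b)=-L(A_0+A_1b)+O(\|\theta\|)+o(1).$$
Integrating and passing to the limit yields $\operatorname{tr}\widehat U^\circ(\tau)=-L(A_0+A_1b_*(0))\tau+O(\tau^2)$. This slope differs from $-LA_0$. □

### D.2 Proof of Theorem 3

Let $\mathbb P$ be the joint law of the initialization and of all states, observations and actions in the first $k$ episodes. Let $\mathbb P_0$ be the law of the same experiment with observations $o_j=\epsilon\xi_j$. Only the conditional laws of the observations differ. The chain rule for relative entropy and Lemma 2 give
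$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac1{2\epsilon^2}\,\mathbb E\sum_{\text{episodes}}\ \sum_{j=0}^K\|x_j\|^2\le\frac{Ck}{\epsilon^2}.$$
This bound uses only $\|W\|\le1$, so $C$ does not depend on $L$ or $\eta$.

Under $\mathbb P_0$, fix an orthogonal matrix $O$ and replace the initial products and the noise by
$$(OU_0O^\top,\ Ou_0,\ OZ_0,\ OW_0,\ O\xi_j).$$
Their joint law is unchanged. By Lemma 1, the states, actions and TD errors are unchanged, and $W_k$ becomes $OW_k$. Hence each column $v$ of $W_k$ is uniform on the sphere under $\mathbb P_0$.

Let $\mu$ be a column of $M$. Under $\mathbb P_0$, the even moments of $\sqrt d\,\mu^\top v$ are at most those of a standard Gaussian, so $\mathbb E_0\exp(d(\mu^\top v)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality $\mathbb EY\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^Y$ gives
$$\mathbb E(\mu^\top v)^2\le\frac4d\Big(\frac{Ck}{\epsilon^2}+\frac{\log2}2\Big).$$
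Summing over the $d_xd_a$ pairs of columns proves the theorem. □
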